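# Existential safety goals in Epistemic Strategy Logic: the exact cost of hierarchical knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Epistemic Strategy Logic of Knight and Maubert on finite games in which agents have synchronous perfect recall and their information forms a chain of $k$ levels. We consider sentences made of existential strategy quantifiers followed by a quantifier-free safety formula, whose knowledge operators may refer to the quantified strategies. We prove that model checking them is decidable, and complete for the fast-growing class $\mathbf F_{\Omega_k}$, where $\Omega_k$ is a tower of $k$ copies of $\omega$. The lower bound holds for a fixed one-goal sentence with a single quantifier. When $k$ is unbounded, the problem is $\mathbf F_{\varepsilon_0}$-complete, so that Peano arithmetic cannot prove the termination of any algorithm for it.

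## 1 Introduction

Strategy Logic [6, 17] describes multi-agent systems by quantifying over strategies. Most of its extensions to imperfect information require strategies to be uniform in the semantics. Knight and Maubert [12] took another route with their Epistemic Strategy Logic (ESL). Strategies are arbitrary, and knowledge operators can inspect what a strategy does in indistinguishable situations, so that uniformity becomes a formula. They expected model checking to be undecidable, and suggested three restrictions that might help: fragments such as the one-goal fragment, hierarchical knowledge, and recurring common knowledge of the state.

Several decidable cases have since been found for related logics with perfect recall. They rely on public actions [3] or on hierarchical instances [4, 14, 2]. The hierarchical results restrict what knowledge may depend on. In [14], for instance, a knowledge operator cannot refer to a strategy quantified outside it. Some restriction is needed, since van der Meyden and Wilke [16] proved that synthesis from epistemic temporal specifications is undecidable with one omniscient and one blind agent. All the decidable cases just mentioned can be solved within a tower of exponentials.

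Here we leave knowledge operators unrestricted and consider safety goals, of which the uniformity formula of [12] is an example. Let $\Omega_1=\omega$ and $\Omega_{k+1}=\omega^{\Omega_k}$. For finite games with synchronous perfect recall, we determine the complexity of model checking existential safety sentences.

| Levels of knowledge | Complete for |
|---|---|
| $1$ | $\mathbf F_\omega$ (Ackermann) |
| $2$ | $\mathbf F_{\omega^\omega}$ (hyper-Ackermann) |
| $k$ | $\mathbf F_{\Omega_k}$ |
| unbounded | $\mathbf F_{\varepsilon_0}$ |

For each $k$, one fixed one-goal sentence is hard. If the sentence and the actions may vary, hardness persists when the state is always common knowledge. The lower bounds thus survive all three suggested restrictions at once. Moreover, one eventuality or one universal strategy quantifier makes the problem undecidable, already for $k=1$.

We represent a lossy counter by a number of indistinguishable histories, an idea from [16], and we use Mayr's trick of repeating a simulation until losses stop [15]. Given Schnoebelen's results on lossy counters [23], Ackermann-hardness for $k=1$ is then to be expected. The higher classes are known from priority channel systems [10], data nets [19] and nested counter systems [7, 1]. Such systems act on one object at a time, whereas our sentences cannot prevent two similar information sets from acting together. We therefore use a variant of the Hydra game of Kirby and Paris [11] that tolerates simultaneous moves. To our knowledge, both the decidability result and the classification are new.

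Section 2 fixes the definitions. Section 3 gives the lower bounds and Section 4 the matching upper bounds. We conclude in Section 5.

## 2 Preliminaries

Let $Ag$ and $Act$ be finite sets of agents and actions, and let $Dc=Act^{Ag}$ be the set of decisions. These sets are part of the input.

### 2.1 Concurrent game structures

A *game* $G$ has a finite set $Q$ of states labelled with propositions, an initial state, a transition function $Q\times Dc\to Q$, and an observation function $o_a$ on $Q\times Dc$ for each agent $a$. A *history* is a word $\rho\in Dc^*$, read from the initial state, and $\mathrm{last}(\rho)$ is the state it reaches.

Agents have synchronous perfect recall. The empty history $\epsilon$ is equivalent only to itself, and
$$\rho d\sim_a\rho'd'\quad\text{iff}\quad \rho\sim_a\rho'\ \text{ and }\ o_a(\mathrm{last}(\rho),d)=o_a(\mathrm{last}(\rho'),d').$$

A game *has $k$ levels* if it comes with a chain ${\sim_1}\subseteq\dots\subseteq{\sim_k}$ of relations of this form, and each agent's relation is one of them or the equality $\sim_0$. It is *hierarchical* if it has $k$ levels for some $k\ge1$. An *$i$-class* is an equivalence class of $\sim_i$. By perfect recall, the prefixes of a given length of the histories in an $i$-class lie in a single $i$-class, which we call an *ancestor* of it.

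### 2.2 Epistemic Strategy Logic

A *strategy* is any function $Dc^*\to Act$, and an *assignment* maps some variables and agents to strategies. A state formula of ESL is evaluated at a history $\rho$ under an assignment.

- A proposition is read in $\mathrm{last}(\rho)$. The action proposition $p^a_c$ holds if $a$ played $c$ in the last decision of $\rho$.
- $\langle\!\langle x\rangle\!\rangle$ and $[\![x]\!]$ quantify existentially and universally over strategies.
- $(a,x)$ binds $a$ to the strategy $x$, and $(a,?)$ unbinds her.
- $\mathsf E$ and $\mathsf A$ quantify over the infinite continuations of $\rho$ in which the bound agents follow their strategies. The temporal operators $\mathsf X,\mathsf U,\mathsf R,\mathsf F,\mathsf G$ are as usual.
- For a non-empty coalition $C$, $\mathsf D_C\varphi$ holds if $\varphi$ holds, under the same assignment, at all histories related to $\rho$ by $\bigcap_{a\in C}\sim_a$.

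We write $G\models\Phi$ if the sentence $\Phi$ holds at $\epsilon$ under the empty assignment. In a game with $k$ levels, every $\mathsf D_C$ is the operator $\mathsf K_i$ of some $\sim_i$.

As in [14], strategies always read the whole history. The presentation in [12] shifts strategies along the play instead. This makes no difference without knowledge operators. With them, the characterisation of uniformity in [12] presupposes the reading used here.

**Definition 1.** A *safety formula* is a state formula built from literals with $\wedge$, $\vee$, bindings, unbindings, $\mathsf E$, $\mathsf A$, $\mathsf X$, $\mathsf R$ (hence $\mathsf G$), the operators $\mathsf D_C$ and their duals. An *existential safety sentence* has the form $\langle\!\langle x_1\rangle\!\rangle\dots\langle\!\langle x_m\rangle\!\rangle\varphi$, where $\varphi$ is a safety formula.

A quantifier-free formula whose only temporal operator is $\mathsf X$ becomes a safety formula once negations are pushed inwards. Our lower bounds use *one-goal* sentences of the simplest kind, namely $\langle\!\langle x\rangle\!\rangle(a,x)\varphi$ with no strategy quantifier, binding or unbinding in $\varphi$.

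### 2.3 Fast-growing complexity

We follow [21]. Write an ordinal $\alpha<\varepsilon_0$ in Cantor normal form as $\omega^{\beta_1}+\dots+\omega^{\beta_m}$, with repetitions. Its *norm* is $\|\alpha\|=\sum_l(1+\|\beta_l\|)$. We write $\oplus$ and $\otimes$ for the natural sum and product. The ordinals below $\omega^\beta$ are closed under $\oplus$. On normal forms, let
$$(\gamma+1)[m]=\gamma,\qquad(\gamma+\omega^{\beta+1})[m]=\gamma+\omega^\beta\cdot(m+1),\qquad(\gamma+\omega^{\lambda})[m]=\gamma+\omega^{\lambda[m]},$$
where $\lambda$ is a limit. The *Hardy functions* are the increasing functions given by
$$H^0(m)=m,\qquad H^{\gamma+1}(m)=H^\gamma(m+1),\qquad H^\lambda(m)=H^{\lambda[m]}(m).$$
We let $F_\alpha=H^{\omega^\alpha}$ and $F_{\varepsilon_0}(n)=F_{\Omega_{n+1}}(n)$.

The class $\mathcal F_{<\alpha}$ consists of the functions computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathcal F_{<\alpha}$. Completeness refers to many-one reductions in $\mathcal F_{<\alpha}$. We use two standard bounds [20, 21, 10].

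**Fact 1.** *Let $\alpha$ be $\varepsilon_0$ or some $\Omega_k$.*

1. *For every $f\in\mathcal F_{<\alpha}$ there is $p\in\mathcal F_{<\alpha}$ with $f\circ F_\alpha\le F_\alpha\circ p$.*
2. *For every primitive recursive $g$ there is $p\in\mathcal F_{<\alpha}$ such that every sequence $\omega^\alpha>\gamma_0>\gamma_1>\cdots$ with $\|\gamma_t\|\le g(n+t)$ has length at most $F_\alpha(p(n))$.*

## 3 One-goal sentences

Fix $k\ge1$. We build a sentence whose witnesses run a program with lossy counters. The program also fights a Hydra, whose heads are histories and whose inner nodes are classes. The battle must end, but it can last long enough to pay for a very long computation.

### 3.1 Programs and their games

A *program* has finitely many locations, one of which is initial. Each location $s$ carries two successors $s^0,s^1$ and one of the instructions
$$\mathtt{skip},\quad\mathtt{inc}\ r,\quad\mathtt{dec}\ r,\quad\mathtt{zero}\ r,\quad\mathtt{seed}\ c,\quad\mathtt{chop},\quad\mathtt{grow}_j\ \ (0\le j<k),$$
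where $r$ is a counter and $c\in\mathbb N$. The instruction $\mathtt{seed}$ may only occur at the initial location, which is never re-entered. Counters start at $0$. Since $\mathtt{dec}\ r$ blocks when $r=0$ and $\mathtt{zero}\ r$ blocks when $r>0$, we can write tests, while loops and deadlocks.

A *kind* is either *source*, *junk*, a counter name, or a *head*. A head is *hot* or *cold*, and has a *rank* between $0$ and the parameter of $\mathtt{seed}$.

**Definition 2.** The game of a program has agents $a,b,1,\dots,k$ and actions $0,1,2$. Its states are *side*, *sink*, and the *main* states $(s,z)$, where $s$ is a location and $z$ a kind. It starts at the initial location with kind source.

Suppose that in $(s,z)$ agents $1,\dots,k$ all play $0$ and $a$ plays $i\in\{0,1\}$. If $b$ plays $2$, the game moves to side. If $b$ plays $0$ or $1$, it moves to a main state with location $s^i$, and we call the resulting history the *old* or the *new* child, respectively. The kinds of these children are as follows.

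| Instruction at $s$ | Kind $z$ | Old child | New child |
|---|---|---|---|
| $\mathtt{inc}\ r$ | source | source | $r$ |
| $\mathtt{seed}\ c$ | source | source | cold head of rank $c$ |
| $\mathtt{chop}$ | head of rank $c$ | cold head of rank $c$ | hot head of rank $c-1$ (junk if $c=0$) |
| $\mathtt{grow}_j$ | head | $z$ | $z$ |
| all other cases | $z$ | $z$ | junk |

All other transitions lead to sink.

Agents $a$ and $b$ see everything. Agent $i\in\{1,\dots,k\}$ sees all actions except that of $b$, and whether the next state is main, side or sink. She also sees the action of $b$ when the current instruction is $\mathtt{grow}_j$ with $j\ge i$.

Every agent can infer the location from what she sees, so ${\sim_1}\subseteq\dots\subseteq{\sim_k}$ and the game has $k$ levels.

The propositions $\mathit{main}$, $\mathit{side}$, $\mathit{source}$, $\mathit{hot}$, $\mathit{inc}$, $\mathit{dec}$, $\mathit{zero}$, $\mathit{chop}$ and $\mathit{grow}_j$ have their obvious meaning. The proposition $\mathit{target}$ holds for kind $r$ under $\mathtt{dec}\ r$ and $\mathtt{zero}\ r$, and for heads of positive rank under $\mathtt{chop}$.

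### 3.2 The sentence

The action of $a$ in the side state attaches one bit to the preceding history, much as in [13]. We let
$$\mathit{live}=\mathsf{EX}(\mathit{side}\wedge\mathsf{AX}\,p^a_1),$$
$$\mathit{kept}=\mathsf{EX}(\mathit{main}\wedge p^b_0\wedge\mathit{live}),\qquad \mathit{born}=\mathsf{EX}(\mathit{main}\wedge p^b_1\wedge\mathit{live}).$$
Thus $\mathit{kept}$ says that the old child is live, and $\mathit{born}$ that the new child is.

**Definition 3.** Let $\Phi_k=\langle\!\langle x\rangle\!\rangle(a,x)\,\mathsf{AG}(\mathit{main}\to\theta)$, where $\theta$ is the conjunction of:

- (C1) $\mathsf K_k\mathsf{AX}\,p^a_0\ \vee\ \mathsf K_k\mathsf{AX}\,p^a_1$;
- (C2) $(\mathit{kept}\vee\mathit{born})\to\mathit{live}$;
- (C3) $(\mathit{dec}\vee\mathit{chop})\to\neg\mathsf K_k\neg(\mathit{target}\wedge\mathit{live}\wedge\neg\mathit{kept})$;
- (C4) $\mathit{zero}\to\neg(\mathit{target}\wedge\mathit{live})$;
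- (C5) $\mathit{chop}\to\neg(\mathit{kept}\wedge\mathit{born})$;
- (C6) $(\mathit{grow}_j\wedge\mathit{born})\to\neg\mathsf K_j\neg(\mathit{hot}\wedge\mathit{live})$, for $0\le j<k$.

This is a one-goal existential safety sentence, and it depends only on $k$. Clause (C1) is the uniformity condition of [12] for $\sim_k$, imposed in main states only.

Consider a strategy witnessing $\Phi_k$. By (C1) and induction on $t$, the main histories of length $t$ that follow it form a single $k$-class $Z_t$. The strategy plays the same bit throughout $Z_t$, and $Z_{t+1}$ consists of the old and new children of $Z_t$. These bits determine an infinite path through the program. Conversely, any sequence of bits, together with any choice of live histories in the resulting sets $Z_t$, comes from a strategy satisfying (C1).

The *value* of a counter $r$ at time $t$ is the number of live histories of kind $r$ in $Z_t$. Each $Z_t$ contains exactly one source, and by (C2) the prefixes of a live history are live. With (C3) and (C4), it follows that a witness yields a *lossy run*:

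- $\mathtt{dec}\ r$ is executed only when $r>0$, and $\mathtt{zero}\ r$ only when $r=0$;
- after each instruction, every counter is at most what exact execution would give.

When the last inequality is strict we speak of a *loss*. A strategy can also execute counter instructions exactly, without affecting the live heads.

### 3.3 The Hydra

Let $e(0)=0$ and $e(1+\beta)=\omega^\beta$. This function is strictly increasing, and
$$\alpha>0\ \text{ and }\ \beta_1,\dots,\beta_m<\alpha\quad\text{imply}\quad e(\beta_1)\oplus\dots\oplus e(\beta_m)<e(\alpha).\tag{$*$}$$

**Definition 4.** For $\rho\in Z_t$, the *weight* $w(\{\rho\})$ of its $0$-class is the rank of $\rho$ if $\rho$ is a live head, and $0$ otherwise. The weight of a $(j+1)$-class $U\subseteq Z_t$ is
$$w(U)=\bigoplus_V e(w(V)),$$
where $V$ ranges over the $j$-classes in $U$.

A class is always taken together with its level, and $Z_t$ has level $k$. We first show that every battle ends.

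**Lemma 1.** *A witness of $\Phi_k$ executes $\mathtt{chop}$ only finitely often.*

*Proof.* Let $t<t'$ be consecutive times at which $\mathtt{chop}$ is executed. We show that $w(Z_{t'})<w(Z_t)$.

Call a history of $Z_t$ *cut* if it is a live head of positive rank that is not kept. Call a class in $Z_t$ cut if it contains a cut history. By (C3), $Z_t$ is cut. From time $t$ on, heads descend only from heads. By the table and (C5), every live hot head at a time in $(t,t']$ descends from a cut history.

*Claim.* Let $j<k$, let $V\subseteq Z_t$ be a $j$-class that is not cut, and let $\rho,\rho'\in Z_{t'}$ be live heads descending from $V$. If $\rho\sim_{j+1}\rho'$, then $\rho\sim_j\rho'$.

Suppose not, and let $s\ge t$ be the last time at which their prefixes are $\sim_j$-equivalent. One of them continues to an old child and the other to a new child.

If $j\ge1$, agent $j$ sees this difference and agent $j+1$ does not, so the instruction at time $s$ is $\mathtt{grow}_j$. If $j=0$, a single head has two live heads as children. The instruction is not $\mathtt{chop}$, by (C5), and agent $1$ sees no difference, so it is $\mathtt{grow}_0$.

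In both cases $s>t$, and by (C6) the $j$-class of the two prefixes contains a live hot head. Its prefix of length $t$ is cut, and lies in $V$ by perfect recall. This contradiction proves the claim.

We now show by induction on $j$ that if a $j$-class $U'\subseteq Z_{t'}$ has ancestor $U\subseteq Z_t$, then $w(U')\le w(U)$, strictly if $U$ is cut.

For $j=0$, ranks do not increase and dead histories have only dead descendants. The live descendants of a cut head pass through its new child, so they have smaller rank.

For $j+1$, group the $j$-classes of $U'$ by their ancestor $V\subseteq U$. If $V$ is not cut, the claim shows that at most one class of its group has non-zero weight, so the group contributes at most $e(w(V))$ to $w(U')$. If $V$ is cut, all classes of its group have weight less than $w(V)$, so the group contributes less than $e(w(V))$ by $(*)$. Finally, if $U$ is cut, then so is some $V$. ∎

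Next we show that a battle can be slow.

**Lemma 2.** *Suppose that $w(Z_t)=\alpha>0$ and that $\mathtt{chop}$ is executed at time $t$. Suppose also that each $\mathtt{grow}_j$ is then executed $m+1$ times, with no further $\mathtt{chop}$. The live heads can be chosen, respecting (C2)–(C6), so that the weight becomes $\alpha[m]$.*

*Proof.* Unless stated otherwise, we keep all live heads and give birth to none, which preserves weights.

Let $U_k=Z_t$, and let $U_{i-1}$ be an $(i-1)$-class of least non-zero weight in $U_i$. Then $e(w(U_{i-1}))$ is the last term of the normal form of $w(U_i)$. At time $t$, we make the old child of the head in $U_0$ dead and its new child live. This lowers its rank by one and makes it hot. We continue to write $U_i$ for the $i$-class of this head.

At an instruction $\mathtt{grow}_j$, clause (C6) allows $\mathit{born}$ at all live heads of $U_j$. Their new children form a copy of $U_j$ inside $U_{j+1}$, with the same weight. We can thus make up to $m+1$ copies.

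Let $j$ be the least index below $k$ such that $w(U_j)\neq1$ before the chop, and let $j=k$ if there is none. The chop brings $w(U_i)$ to $0$ for $i<j$, and replaces $w(U_j)$ by its predecessor. If $j=k$, we are done.

Otherwise $w(U_j)$ goes from some $1+\beta+1$ to $1+\beta$. For $i>j$, let $\lambda_i$ be the weight of $U_i$ before the chop. The last term of $\lambda_{j+1}$ is $\omega^{\beta+1}$, and that of $\lambda_{i+1}$ is $\omega^{\lambda_i}$ for $j<i<k$. Making $m$ copies of $U_j$ gives $U_{j+1}$ the weight $\lambda_{j+1}[m]$. Since $e(\gamma)=\omega^\gamma$ for infinite $\gamma$, each $U_i$ with $i>j$ then has weight $\lambda_i[m]$, except when $\lambda_{j+1}=\omega$ and $j+1<k$.

In that case we make one more copy. Then $U_{j+1}$ contributes $e(m+2)=\omega^{\omega[m]}$, and each $U_i$ with $i>j+1$ again has weight $\lambda_i[m]$. ∎

### 3.4 Hardness

Let $M$ be a deterministic counter machine, started with zero counters, and let $n\in\mathbb N$. Consider the following program, which has three extra counters $u,u',\mathit{time}$.

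**Phase 1.** Execute $\mathtt{seed}\ (n+2)$, and increment $u$ a total of $n$ times. Then repeat this round any number of times:

1. $\mathtt{chop};\ \mathtt{inc}\ u$;
2. while $u>0$ do $(\mathtt{dec}\ u;\ \mathtt{inc}\ u';\ \mathtt{grow}_0;\dots;\mathtt{grow}_{k-1})$;
3. while $u'>0$ do $(\mathtt{dec}\ u';\ \mathtt{inc}\ u)$.

**Phase 2.** Simulate $M$, using $u$ as a budget. Precede each step of $M$ by $\mathtt{dec}\ u;\mathtt{inc}\ \mathit{time}$. Replace each $\mathtt{inc}\ r$ of $M$ by $\mathtt{dec}\ u;\mathtt{inc}\ r$, and each $\mathtt{dec}\ r$ by $\mathtt{dec}\ r;\mathtt{inc}\ u$. If $M$ rejects, block. If $M$ accepts, empty $\mathit{time}$ and the counters of $M$ into $u$ with while loops, and restart Phase 2.

Let $G_{M,n}$ be the game of this program.

**Lemma 3.** *If $M$ accepts within $F_{\Omega_k}(n)/2$ steps, then $G_{M,n}\models\Phi_k$. If $G_{M,n}\models\Phi_k$, then $M$ accepts.*

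*Proof.* For the first statement, execute all counter instructions exactly and make the seeded head live. The first round starts with $u=n$ and weight $\alpha_0=\omega^{\Omega_k[n]}$, and $H^{\alpha_0}(n)=F_{\Omega_k}(n)$.

By Lemma 2, a round that starts with $u=m$ and weight $\alpha>0$ can end with $u=m+1$ and weight $\alpha[m]$. Moreover, $H^\alpha(m)\le H^{\alpha[m]}(m+1)$. If we play rounds until the weight is $0$, we therefore obtain $u\ge F_{\Omega_k}(n)$. Each step of $M$ uses at most two units of this budget, which is restored on acceptance. So Phase 2 runs forever.

For the second statement, take the infinite lossy run of a witness. Every while loop terminates, so by Lemma 1 the run reaches Phase 2. There, counters are only tested or transferred, so losses are never compensated and only finitely many occur.

Each simulated step decreases the sum of $u$ and the counters of $M$. Hence each simulation is finite, and infinitely many simulations end in acceptance. They all start with the counters of $M$ at zero. One of them has no loss, and it is an accepting run of $M$. ∎

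**Proposition 1.** *Model checking the fixed sentence $\Phi_k$ on games with $k$ levels is $\mathbf F_{\Omega_k}$-hard. When $k$ is part of the input, the problem is $\mathbf F_{\varepsilon_0}$-hard.*

*Proof.* Let $\alpha$ be $\Omega_k$ or $\varepsilon_0$, and take a problem in $\mathbf F_\alpha$. Counter machines simulate Turing machines with exponential slowdown. By Fact 1(1), a function in $\mathcal F_{<\alpha}$ therefore maps each instance to a pair $(M,n)$ such that $M$ halts within $F_\alpha(n)/2$ steps, and accepts exactly when the instance is positive. We apply Lemma 3, taking $k=n+1$ if $\alpha=\varepsilon_0$. ∎

### 3.5 Variants

The same games show that the fragment is at the edge of decidability. The first item below is essentially the result of [16], transferred to ESL.

**Proposition 2.** *On games with one level, model checking is undecidable*

1. *for a fixed one-goal sentence $\langle\!\langle x\rangle\!\rangle(a,x)(\varphi\wedge\mathsf{AF}\,p)$, with $\varphi$ a safety formula;*
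2. *for a fixed sentence $\langle\!\langle x\rangle\!\rangle[\![y]\!]\varphi$, with $\varphi$ a safety formula.*

*Proof.* (1) Replace Phase 1 by a loop that increments $u$ any number of times. Let $p$ hold in all states except the main states of this loop, and let $\varphi=\mathsf{AG}(\mathit{main}\to\theta)$. The conjunct $\mathsf{AF}\,p$ forces the run into Phase 2, with an arbitrary finite budget. As in Lemma 3, the sentence holds if and only if $M$ accepts.

(2) Let $\mathit{lost}=\mathit{live}\wedge\neg\mathit{kept}$. Let $\theta'$ be the conjunction of $\mathit{lost}\to(\mathit{dec}\wedge\mathit{target})$, of $(\mathit{inc}\wedge\mathit{source})\to\mathit{born}$, and of
$$\mathsf K_1(\mathit{lost}\to(a,y)\mathit{live})\ \vee\ \mathsf K_1(\mathit{lost}\to\neg(a,y)\mathit{live}).$$
Take $\varphi=(a,x)(\mathit{live}\wedge\mathsf{AG}(\mathit{main}\to(\theta\wedge\theta')))$. The strategy $y$ can make $(a,y)\mathit{live}$ true on any chosen set of main histories. So the displayed formula holds for all $y$ exactly when at most one history of $Z_t$ is lost, and counters are now exact. Take $M$ itself as the program, blocking when it halts. The sentence holds if and only if $M$ runs forever. ∎

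**Proposition 3.** *If the sentence and the set of actions may vary, Propositions 1 and 2(1) hold for one-goal sentences on games whose current state is always common knowledge.*

*Proof.* Remove the kinds from the states. In the side state, let the action of $a$ announce both a liveness bit and a kind. In main states, the additional actions lead to sink.

The announcement for a main history is read by formulas $\mathsf{EX}(\mathit{side}\wedge\mathsf{AX}\,p^a_c)$. We use these to define $\mathit{live}$ and the propositions that depended on the kind. We require that $\epsilon$ announces source, and add to $\theta$ that the two children announce the kinds prescribed by the table. The announced kinds in each $Z_t$ are then those of the original game, so the truth of the sentence is unchanged.

A state is now a location, side or sink, and it is determined by what every agent sees. ∎

## 4 Existential safety sentences

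We turn to the upper bounds. We reduce model checking to a labelling problem, and fold a labelling as soon as a $k$-class can imitate one of its ancestors. This combines the unfolding of epistemic models [5] with the finite reachability trees of well-structured systems [9]. We then bound the depth at which folding must occur.

### 4.1 Certificates

Fix a game $G$ with $k$ levels and an existential safety sentence $\Phi=\langle\!\langle x_1\rangle\!\rangle\dots\langle\!\langle x_m\rangle\!\rangle\varphi$.

**Lemma 4.** *One can compute, in primitive recursive time, a finite set $\Lambda$, sets $I\subseteq\Lambda$ and $\Delta\subseteq\Lambda\times\Lambda^{Dc}$, and a formula $\kappa$ built from tests on labels with Boolean connectives and the $\mathsf K_i$, with the following property. We have $G\models\Phi$ if and only if there is $\ell:Dc^*\to\Lambda$ such that $\ell(\epsilon)\in I$ and, for every history $\rho$,*
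$$\big(\ell(\rho),(\ell(\rho d))_{d\in Dc}\big)\in\Delta\quad\text{and}\quad\kappa\text{ holds at }\rho.\tag{$\dagger$}$$
*The actions of witnessing strategies at $\rho$ can be read from $\ell(\rho)$.*

We call such an $\ell$ a *solution*.

*Proof.* For each occurrence in $\varphi$ of a formula $\mathsf K_i\psi$, introduce two marks $r,r'$ and add the conjunct $r\to\mathsf K_i r'$ to $\kappa$. Treat the duals of $\mathsf K_i$ likewise. Write $\psi^\circ$ for $\psi$ with its outermost epistemic subformulas replaced by their marks $r$.

Label each history with the actions of $x_1,\dots,x_m$ and a set of marks. Let $T$ be the set of labelled trees in which $\varphi^\circ$ holds at $\epsilon$, and each history marked $r'$ satisfies the corresponding $\psi^\circ$. Here $\psi^\circ$ is evaluated under the bindings in force at its occurrence, which the syntax determines.

Strategies witness $\Phi$ if and only if they extend to a tree of $T$ on which $\kappa$ holds everywhere. In one direction, place each mark where the formula it stands for is true. In the other, all occurrences are positive, so by induction each mark implies its formula.

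The set $T$ is definable in monadic second-order logic, so we can compute a nondeterministic tree automaton for it in primitive recursive time [18].

The set $T$ is also topologically closed. Indeed, literals define closed conditions on trees and paths, and $\wedge,\vee,\mathsf X,\mathsf R$ preserve closedness. An outcome is obtained from an arbitrary sequence in $Dc^\omega$ by overwriting the actions of the bound agents, which is a continuous operation. Thus $\mathsf A$ is an intersection of closed sets, and $\mathsf E$ is a projection along the compact space $Dc^\omega$.

Delete from the automaton the states with empty language. If a tree has a run of the remaining automaton, then each finite prefix of that tree extends to a tree of $T$, so the tree itself is in $T$. The acceptance condition can therefore be dropped. Let $\Lambda$ consist of the pairs of a letter and an automaton state, and let $I$ and $\Delta$ describe runs. ∎

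A map between sets of labelled histories is a *fold* if it preserves last states and labels, and sends each $i$-class onto an $i$-class, for all levels $i$ under consideration. These are all levels, except that for a map between two $j$-classes we only consider $i\le j$.

**Definition 5.** A *certificate* consists of:

- a finite, non-empty, prefix-closed union $P$ of $k$-classes;
- a labelling $\ell$ of $P^+=P\cup P\cdot Dc$, with $\ell(\epsilon)\in I$, that satisfies $(\dagger)$ on $P$;
- a fold $g:P^+\to P$ that is the identity on $P$.

By perfect recall, $P^+$ is also a union of $k$-classes.

**Lemma 5.** *If there is a certificate, then $G\models\Phi$, with witnesses that have $|P|$ memory states.*

*Proof.* Define $f:Dc^*\to P$ by $f(\epsilon)=\epsilon$ and $f(\rho d)=g(f(\rho)d)$. We show by induction on length that $f$ preserves last states and sends $i$-classes onto $i$-classes. Since $g$ has these properties, it suffices to consider the map $\rho d\mapsto f(\rho)d$, which clearly preserves last states.

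If $\rho d\sim_i\rho'd'$, then $f(\rho)\sim_if(\rho')$, and the last observations are unchanged. Hence $f(\rho)d\sim_if(\rho')d'$. Conversely, if $f(\rho)d\sim_i\sigma d'$, then $\sigma=f(\rho')$ for some $\rho'\sim_i\rho$, and $\rho'd'\sim_i\rho d$.

By induction on formulas, $\kappa$ therefore holds at $\rho$ under $\ell\circ f$ if and only if it holds at $f(\rho)$ under $\ell$. Also $\ell(f(\rho d))=\ell(f(\rho)d)$, so $\ell\circ f$ respects $\Delta$. It is thus a solution, computed by an automaton with state set $P$. ∎

### 4.2 Nested multisets

For a quasi-order $X$, let $\mathrm{Mul}(X)$ be the set of finite multisets over $X$. We write $B\le B'$ if some injection sends each member of $B$ to a member of $B'$ above it. For $\alpha=\omega^{\beta_1}+\dots+\omega^{\beta_m}$, define
$$W(\alpha)=\mathrm{Mul}(W(\beta_1))\sqcup\dots\sqcup\mathrm{Mul}(W(\beta_m)),$$
where elements of different summands are incomparable. Thus $W(0)$ is empty, and for finite $N$, $W(N)$ is an antichain with $N$ elements.

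The *size* of a multiset $x$ is $|x|=\sum_{y\in x}(1+|y|)$, and the size of a pair is the sum of the sizes of its components. Since $\mathrm{Mul}(X\sqcup Y)\cong\mathrm{Mul}(X)\times\mathrm{Mul}(Y)$, we have size-preserving isomorphisms
$$W(\alpha\oplus\beta)\cong W(\alpha)\sqcup W(\beta),\qquad W(\alpha\otimes\beta)\cong W(\alpha)\times W(\beta).$$

A sequence $(x_t)$ is *bad* if $x_s\not\le x_t$ whenever $s<t$. A *reflection* is a map $r$ such that $r(y)\le r(y')$ implies $y\le y'$. The next lemma applies the residual method of [22]; see [19, 1] for its use on multisets. We include the proof in the form that we need.

**Lemma 6.** *For $x\in W(\alpha)$, there are $\alpha'<\alpha$ and a reflection from $\{y\in W(\alpha):x\not\le y\}$ to $W(\alpha')$ that does not increase sizes. Moreover $\|\alpha'\|\le s^{4\|\alpha\|}$, where $s=|x|+\|\alpha\|+2$.*

*Proof.* We argue by induction on $\|\alpha\|$. Primes denote ordinals given by the induction hypothesis.

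If $\alpha=1$, take $\alpha'=0$.

If $\alpha=\alpha_1\oplus\alpha_2$ with both parts non-zero, and $x\in W(\alpha_1)$, take $\alpha'=\alpha_1'\oplus\alpha_2$.

Suppose $\alpha=\alpha_1\otimes\alpha_2$, where $\alpha_i=\omega^{\beta_i}$ and $\beta_i>0$. A pair that is not above $x$ fails to be so in one of its components. Take $\alpha'=(\alpha_1'\otimes\alpha_2)\oplus(\alpha_1\otimes\alpha_2')$. Both terms are below $\alpha$, which is a power of $\omega$, so $\alpha'<\alpha$.

In the remaining case, $\alpha=\omega^\beta$ with $\beta=\omega^\gamma$, and $x$ is a multiset $\{x_1,\dots,x_m\}$ over $W(\beta)$. Let $\beta_i'$ and $r_i$ be the ordinal and the reflection for $x_i$. If $y$ has at least $m$ members above each $x_i$, then $x\le y$ by greedy matching. So if $x\not\le y$, there are $i$ and $j<m$ such that exactly $j$ members of $y$ are above $x_i$.

Send $y$ to the tuple of these $j$ members, together with the multiset of the $r_i$-images of the others, in the summand $(i,j)$ of
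$$\alpha'=\bigoplus_{1\le i\le m}\ \bigoplus_{j<m}\ \omega^{(\gamma\otimes j)\oplus\beta_i'}.$$
This is a reflection, and it does not increase sizes. Both $\gamma$ and $\beta_i'$ are below $\omega^\gamma$, so every exponent is below $\beta$, and $\alpha'<\alpha$.

For the norm, let $R=s^{4(\|\alpha\|-1)}$, and note that $\|\xi\otimes\zeta\|\le\|\xi\|\,\|\zeta\|$. The last three cases give norms at most $R+s$, $2sR$ and $m^2(1+m\|\gamma\|+R)$, respectively. Each is at most $s^4R$. ∎

An embedding of one class into a later one does not give a fold, because the additional subclasses of the later class also need something to imitate. We show that this second requirement costs no further exponentiation of the ordinal.

For $\alpha=\bigoplus_l\omega^{\beta_l}$, define $\hat\alpha=\bigoplus_l\omega^{\hat\beta_l\oplus\hat\beta_l}$. If $\alpha<\Omega_h$, then $\hat\alpha<\Omega_h$. We view an element of $W(\hat\alpha)$ as an element of $W(\alpha)$ in which each member of each nested multiset carries a flag, $1$ or $\infty$.

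**Lemma 7.** *To each non-empty $B\in\mathrm{Mul}(W(\alpha))$ one can assign $B^\sharp\in\mathrm{Mul}(W(\hat\alpha))$ so that, whenever $B^\sharp\le C^\sharp$, every member of $C$ is above some member of $B$. The size of $B^\sharp$ is bounded by a primitive recursive function of $|B|+\|\alpha\|$.*

*Proof.* For $n\ge1$, define $\tau_n:W(\alpha)\to W(\hat\alpha)$ recursively. Apply $\tau_n$ to the members of $y$. Keep the values that occur fewer than $n$ times, with their multiplicities, and flag them $1$. Replace each other value by a single member flagged $\infty$.

For $y\in W(\alpha)$ and $z\in W(\hat\alpha)$, define $y\lhd z$ recursively as follows. They lie in corresponding summands, and each member $y'$ of $y$ can be sent to a member $z'$ of $z$ with $y'\lhd z'$, using members flagged $1$ at most once. Induction gives three properties:

1. $y\lhd\tau_n(y)$;
2. if $y\lhd z$ and $z\le z'$, then $y\lhd z'$;
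3. if $|x|\le n$ and $x\lhd\tau_n(y)$, then $x\le y$.

For the third, $x$ has at most $n$ members, while a member flagged $\infty$ stands for at least $n$ members of $y$. So the map can be made injective.

Let $B^\sharp$ be the set of values $\tau_{|B|}(y)$, for $y$ above no member of $B$. Multiplicities in these values are at most $|B|$, so their number and their sizes have a primitive recursive bound in $|B|+\|\alpha\|$.

Suppose that $B^\sharp\le C^\sharp$, and that some $x\in C$ is above no member of $B$. Then $\tau_{|B|}(x)\in B^\sharp$. Hence $\tau_{|B|}(x)\le\tau_{|C|}(y)$ for some $y$ above no member of $C$. The three properties give $x\le y$, a contradiction. ∎

**Lemma 8.** *For each $i\le k$, there are an ordinal $\alpha_i<\Omega_{i+1}$ and a code $c_i(U)\in W(\alpha_i)$ for each labelled $i$-class $U$, such that $c_i(U)\le c_i(U')$ implies that there is a fold from $U'$ onto $U$. The norm $\|\alpha_i\|$ has a primitive recursive bound in $i$ and $|Q\times\Lambda|$. The size $|c_i(U)|$ has one in these and the cardinality of $U$.*

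*Proof.* Let $\alpha_0=|Q\times\Lambda|$, and code a history by its last state and label. For an $(i+1)$-class $U$, let $B$ be the multiset of the codes of its $i$-classes. Put
$$\alpha_{i+1}=\omega^{\alpha_i\oplus\hat\alpha_i},\qquad c_{i+1}(U)=(B,B^\sharp).$$
The bounds follow from Lemma 7 by primitive recursion on $i$.

Suppose $c_{i+1}(U)\le c_{i+1}(U')$. By the first component, distinct $i$-classes of $U'$ can be chosen, one for each $i$-class of $U$, that fold onto them. By the second component and Lemma 7, each remaining $i$-class of $U'$ also folds onto some $i$-class of $U$. The union of these maps is a fold from $U'$ onto $U$. ∎

### 4.3 Complexity of model checking

Let $\alpha=\Omega_k$ if $k$ is fixed, and $\alpha=\varepsilon_0$ otherwise. Let $n$ be the size of the input. A labelling of the histories of length at most $L$ is an *$L$-solution* if $\ell(\epsilon)\in I$ and $(\dagger)$ holds at all histories of length less than $L$.

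**Proposition 4.** *There is $p\in\mathcal F_{<\alpha}$ such that, for $L\ge F_\alpha(p(n))$, every $L$-solution yields a certificate whose histories have length at most $L$.*

*Proof.* Let $U_0,U_1,\dots$ be $k$-classes, with $U_t$ at depth $t$, whose codes form a bad sequence. Since $U_t$ has at most $|Dc|^t$ elements, Lemmas 4 and 8 bound $|c_k(U_t)|$ by a primitive recursive function of $n+t$.

Apply Lemma 6 to the first code. The reflection turns the remaining codes into a bad sequence over a smaller ordinal, without increasing their sizes. Iterating, we obtain ordinals
$$\omega^\alpha>\alpha_k=\gamma_0>\gamma_1>\cdots,$$
with one step for each code. The norm bound of Lemma 6 gives $\|\gamma_t\|\le g(n+t)$ for a fixed primitive recursive $g$. By Fact 1(2), the bad sequence has length at most $F_\alpha(p(n))$ for some fixed $p\in\mathcal F_{<\alpha}$.

Now take an $L$-solution. Its $k$-classes form a tree whose branches have $L+1$ nodes, so no branch is bad. By Lemma 8, each branch contains a class that folds onto a proper ancestor. Stop each branch at the first such class, and let $P$ be the union of the classes strictly before the stops. Then $P^+\setminus P$ is the union of the stopping classes. Their folds, together with the identity on $P$, form a certificate. ∎

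**Theorem 1.** *For every $k\ge1$, model checking existential safety sentences on finite games with synchronous perfect recall and $k$ levels is $\mathbf F_{\Omega_k}$-complete, and hardness holds for the fixed one-goal sentence $\Phi_k$. When the number of levels is unbounded, the problem is $\mathbf F_{\varepsilon_0}$-complete.*

*Proof.* Hardness is Proposition 1. For the upper bound, try $L=1,2,\dots$ in turn. Reject if there is no $L$-solution, and accept if there is a certificate whose histories have length at most $L$. These answers are correct by Lemmas 4 and 5.

By Proposition 4, the procedure stops by stage $F_\alpha(p(n))$. Each stage is an exhaustive search, primitive recursive in $n+L$. By Fact 1(1), the problem is in $\mathbf F_\alpha$. ∎

Lemma 5 and Proposition 4 also give the following.

**Corollary 1.** *An existential safety sentence that holds in a finite hierarchical game with synchronous perfect recall has finite-memory witnesses.*

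The functions provably total in Peano arithmetic are those of $\mathcal F_{<\varepsilon_0}$ [24]. By the time hierarchy theorem, none of them decides an $\mathbf F_{\varepsilon_0}$-hard problem.

**Corollary 2.** *When the number of levels is unbounded, no algorithm for the problem of Theorem 1 can be proved in Peano arithmetic to terminate on all inputs.*

## 5 Conclusion

On hierarchical games with synchronous perfect recall, the knowledge operators of ESL can refer freely to existentially quantified strategies without losing decidability, provided that the goal is a safety formula. Each level of knowledge adds exactly one $\omega$ to the tower that measures the complexity. Restricting to one goal or making the state common knowledge does not lower this cost.

Decidability is lost with one eventuality or one universal quantifier, by Proposition 2. It is also lost without the hierarchy, since the fragment expresses the existence of uniform strategies for a safety objective, which is undecidable [8].

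Our lower bounds rely on clauses (C3) and (C6), which require observers to consider certain situations possible. A natural next step is to determine the complexity when such requirements are allowed only at prescribed levels of the hierarchy.
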